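# A Short Proof of the Parameter Divergence Bound for Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions (IF) estimate how a model would change if its training loss were slightly perturbed. Schioppa, Filippova, Titov and Zablotskaia base their account of why these estimates deteriorate on a bound for the distance between the perturbed and unperturbed training runs. They prove it by developing a discrete Gronwall lemma. We prove it in two displayed lines, with no auxiliary lemma. We add to the current distance the perturbation that has yet to be applied. This sum grows at most multiplicatively, and its first and last values are the quantities to be compared. The argument uses fewer hypotheses than the original and halves its exponent. The device is classical in stochastic approximation, and the gain over the best textbook arguments is small.

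## 1 Introduction and related work

Influence functions [CW82, KL17] approximate, to first order, the effect of re-weighting training examples. Their accuracy depends on how far the re-weighting moves the training trajectory. Error bounds along the trajectory of stochastic gradient descent (SGD) appear in [HNM19], and [DHJ+26] identify the learning rate and the trajectory length as factors governing the error.

The analysis of [SFTZ23] contains three theorems. The first two are direct applications of the Implicit Function Theorem and the chain rule. We take the third as the main theorem, since it underlies that paper's conclusion that influence fades over time. It bounds the *parameter divergence* by an exponential of the integrated learning rate. How much work does this bound require?

Shorter routes than the original one are already available. SGD is an explicit Euler scheme, so the bound follows from the stability theory of one-step methods [Dem06], [LST21, Appendix C]. It also follows from discrete forms of Gronwall's inequality [Gro19, Bel43], which have short proofs [Cla87], [FJS22, Theorem B.1]. In machine learning the closest argument is the growth recursion of [HRS16], which compares two SGD runs one step at a time. Our proof begins with the same comparison.

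Our contribution is a proof (Theorem 1) in which *the additive term of that comparison cancels immediately*, so that there is no summed inequality to invert and no affine recurrence to solve. The cancellation comes from including the sum of the additive errors in the quantity being tracked. This idea is not ours: it is the compensation used in the almost-supermartingale theorem of Robbins and Siegmund [RS71] and in its deterministic versions. The improved exponent also follows from the classical results above. As a by-product, we carry out an extension to optimizers (Corollary 1), which [SFTZ23] only sketch.

## 2 Definition of Parameter Divergence and Notation

Let $\mathcal L_t(\theta,\varepsilon)$ be the loss at step $t$, with parameters $\theta\in\mathbf R^N$ and perturbation $\varepsilon\in\mathbf R^Q$. The index $t$ accounts for the batch and any other random state, which the two runs share. Gradients are taken in $\theta$ and norms are Euclidean. With learning rates $\eta_t\ge0$, SGD is

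$$
\theta_{\varepsilon,0}=\theta_{\rm init},\qquad
\theta_{\varepsilon,t+1}=\theta_{\varepsilon,t}-\eta_t\nabla\mathcal L_t(\theta_{\varepsilon,t},\varepsilon). \tag{1}
$$

Fix a perturbation $\varepsilon$, a horizon $T$ and constants $A,C\ge0$. The *parameter divergence*, the *integrated learning rate* and the *perturbation size* are

$$
u_t=\|\theta_{\varepsilon,t}-\theta_{0,t}\|,\qquad S=\sum_{s<T}\eta_s,\qquad \delta=C\|\varepsilon\|.
$$

We use two conditions on a set $R\subseteq\mathbf R^N$, each required for all $t<T$ and $\theta,\theta'\in R$:

$$
\|\nabla\mathcal L_t(\theta,\varepsilon)-\nabla\mathcal L_t(\theta,0)\|\le\delta, \tag{2}
$$

$$
\|\nabla\mathcal L_t(\theta,0)-\nabla\mathcal L_t(\theta',0)\|\le A\|\theta-\theta'\|. \tag{3}
$$

In [SFTZ23], $\delta$ is written $C\varepsilon$, and the second gradient in (2) has no time index. Read literally, their condition at $\varepsilon=0$ makes that gradient independent of $t$ on $R$, so the literal reading is a special case of (2).

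## 3 Avoidable steps in existing proofs

The existing proofs start from the inequality

$$
u_{t+1}\le(1+A\eta_t)u_t+\delta\eta_t \tag{4}
$$

or from its summed form. Their remaining work is caused by the term $\delta\eta_t$. This section is for comparison only, and our proofs do not depend on it.

### 3.1 Avoidable Step #1: Summing over the whole trajectory

The proof in [SFTZ23] first obtains $u_t\le\delta\sum_{s<t}\eta_s+A\sum_{s<t}\eta_su_s$, and *must then undo the summation*. It constructs a majorant, proves domination by induction, takes differences, finds a closed form by a second induction, and estimates the resulting sum of products.

Shorter proofs use the majorant $\delta S+A\sum_{s<t}\eta_su_s$, following [Bel43], or choose the index maximizing a weighted sequence [FJS22]. Both still pass through the summed inequality.

### 3.2 Avoidable Step #2: Solving an affine recurrence

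One can instead unroll (4), in the manner of [Dem06, HRS16], to get

$$
u_T\le\delta\sum_{s<T}\eta_s\prod_{s<k<T}(1+A\eta_k).
$$

This formula has to be established and then estimated. It records a separate amplification factor for each step, which *the theorem does not need*.

### 3.3 Avoidable Step #3: Dividing by the Lipschitz constant

Adding $\delta/A$ to both sides of (4) leads to the classical bound $u_T\le(\delta/A)(e^{AS}-1)$. This is sharper than the theorem. Recovering the theorem from it takes the further inequality $e^x-1\le xe^x$ and a separate case for $A=0$.

## 4 Removing the avoidable steps

*The Appendix contains the complete proofs.*

### 4.1 The divergence bound does not need Steps #1–#3

Over the whole run, the perturbation can directly move the parameters by at most $\delta S$. We regard this as a budget and track *the divergence plus the unspent budget*:

$$
V_t=u_t+\delta\sum_{t\le s<T}\eta_s .
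$$

At each step the budget loses $\delta\eta_t$, which is exactly the additive term in (4). Only the multiplicative growth remains. Since $V_0=\delta S$ and $V_T=u_T$, we obtain:

**Theorem 1.** *Suppose that $\theta_{\varepsilon,t}$ and $\theta_{0,t}$ follow (1) and lie, for $t\le T$, in a set $R$ on which (2) and (3) hold. Then*

$$
\|\theta_{\varepsilon,T}-\theta_{0,T}\|\le C\|\varepsilon\|\,S\,e^{AS}.
$$

As $e^{AS}\le1+e^{2AS}$, this gives Theorem 3 of [SFTZ23] in full:

$$
\|\theta_{\varepsilon,T}-\theta_{0,T}\|\le C\|\varepsilon\|\sum_{s<T}\eta_s\Big(1+\exp\Big(2A\sum_{s<T}\eta_s\Big)\Big).
$$

That theorem also assumes that $R$ is bounded and that the losses themselves are $A$-Lipschitz. Neither assumption is needed.

### 4.2 The same argument covers optimizers

We view an optimizer's update as a function of the gradient history, so its internal state need not be tracked. Write $g_{\varepsilon,s}=\nabla\mathcal L_s(\theta_{\varepsilon,s},\varepsilon)$ and replace the update in (1) by

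$$
\theta_{\varepsilon,t+1}=\theta_{\varepsilon,t}-\eta_tF_t(g_{\varepsilon,0},\dots,g_{\varepsilon,t}). \tag{5}
$$

We require, for some $K\ge 0$ and all $t<T$, that

$$
\|F_t(g_{\varepsilon,0},\dots,g_{\varepsilon,t})-F_t(g_{0,0},\dots,g_{0,t})\|\le K\max_{s\le t}\|g_{\varepsilon,s}-g_{0,s}\|. \tag{6}
$$

**Corollary 1.** *In Theorem 1, replace SGD by an update (5) satisfying (6). Then $u_T\le K\delta Se^{KAS}$. With zero initial optimizer state, (6) holds for:*

1. *heavy-ball momentum with parameter $\beta\in[0,1)$, with $K=1/(1-\beta)$;*
2. *Adam [KB15] with denominator offset $\kappa>0$, with $K=1/\kappa+G/\kappa^2$, where $G=\max_{s<T}\|g_{0,s}\|$.*

## 5 Illustrating the Theory

A one-dimensional example shows that the rate $A$ in Theorem 1 cannot be lowered, even under the additional hypotheses of [SFTZ23]. Fix $A,C,S>0$ and take

$$
\mathcal L_t(\theta,\varepsilon)=-\tfrac A2\theta^2-C\varepsilon\theta,\qquad \theta_{\rm init}=0,\qquad \eta_t=S/T,
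$$

with $0<\delta=C\varepsilon\le\frac A2e^{-AS}$. Then $\theta_{0,t}=0$ and

$$
\theta_{\varepsilon,t}=\frac\delta A\Big(\big(1+AS/T\big)^t-1\Big).
$$

Both runs stay in $R=[-\frac12,\frac12]$ for $t\le T$. On this set (2) holds, and the losses and their gradients are $A$-Lipschitz.

As $T\to\infty$, we have $u_T/\delta\to(e^{AS}-1)/A$. Taking $S$ large therefore rules out any general bound $u_T\le M\delta Se^{cAS}$ with constants $M$ and $c<1$.

## 6 Limitations

The simplification is substantial relative to [SFTZ23], but it saves only a step or two relative to the textbook routes in Section 3. One can also guess the bound $u_t\le\delta S_te^{AS_t}$, where $S_t=\sum_{s<t}\eta_s$, and check it from (4) by induction. Our proof needs no closed form at intermediate times, but it is about as long as that check, and we do not claim a strict improvement over it.

Theorem 1 is a worst-case upper bound, so it does not show that a given network's trajectories diverge. The constant for Adam is very large at customary values of $\kappa$.

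## 7 Conclusions

The parameter divergence bound follows from the triangle inequality and $1+x\le e^x$, once the unspent perturbation is added to the divergence. This removes the Gronwall lemma from the proof, gives the optimal exponential rate, and extends to momentum and Adam.

## References

[Bel43] R. Bellman. The stability of solutions of linear differential equations. *Duke Math. J.* 10:643–647, 1943.

[Cla87] D. S. Clark. Short proof of a discrete Gronwall inequality. *Discrete Appl. Math.* 16:279–281, 1987.

[CW82] R. D. Cook and S. Weisberg. *Residuals and Influence in Regression*. Chapman and Hall, 1982.

[Dem06] J.-P. Demailly. *Analyse numérique et équations différentielles*, third edition. EDP Sciences, 2006.

[DHJ+26] J. Deng, P. Hu, S. Jin, H. Lu, J. T. Wang, S. Zhang and J. W. Ma. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

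[FJS22] B. Farkas, B. Jacob and M. Schmitz. On exponential splitting methods for semilinear abstract Cauchy problems. arXiv:2207.10734, 2022.

[Gro19] T. H. Gronwall. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Ann. of Math.* 20:292–296, 1919.

[HNM19] S. Hara, A. Nitanda and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019. arXiv:1906.08473.

[HRS16] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

[KB15] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[KL17] P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

[LST21] H. C. Lie, M. Stahn and T. J. Sullivan. Randomised one-step time integration methods for deterministic operator differential equations. arXiv:2103.16506, 2021.

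[RS71] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press, 1971.

[SFTZ23] A. Schioppa, K. Filippova, I. Titov and P. Zablotskaia. Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971, 2023.

## Appendix A: Proof of Theorem 1

In the notation of Section 2, the statement reads as follows.

**Theorem.** *If both runs follow (1) and lie, for $t\le T$, in a set on which (2) and (3) hold, then $u_T\le\delta Se^{AS}$.*

*Proof.* Let $t<T$. Subtract the two updates (1), and compare both gradients with $\nabla\mathcal L_t(\theta_{\varepsilon,t},0)$ using (2) and (3):

$$
u_{t+1}-u_t\le\eta_t\|\nabla\mathcal L_t(\theta_{\varepsilon,t},\varepsilon)-\nabla\mathcal L_t(\theta_{0,t},0)\|\le\eta_t(\delta+Au_t). \tag{7}
$$

Hence $V_t=u_t+\delta\sum_{t\le s<T}\eta_s$, which is at least $u_t$, satisfies

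$$
V_{t+1}\le V_t+A\eta_tu_t\le(1+A\eta_t)V_t\le e^{A\eta_t}V_t. \tag{8}
$$

Therefore $u_T=V_T\le e^{AS}V_0=\delta Se^{AS}$. ∎

## Appendix B: Proof of Corollary 1

**Corollary.** *In Theorem 1, replace SGD by an update (5) satisfying (6). Then $u_T\le K\delta Se^{KAS}$. With zero initial state, one may take $K=1/(1-\beta)$ for heavy-ball momentum and $K=1/\kappa+G/\kappa^2$ for Adam.*

*Proof.* Let $U_t=\max_{s\le t}u_s$. As in (7), $\|g_{\varepsilon,s}-g_{0,s}\|\le\delta+AU_t$ for $s\le t$. By (5) and (6),

$$
u_{t+1}\le U_t+K\eta_t(\delta+AU_t).
$$

The right side is at least $U_t$, so it also bounds $U_{t+1}$. Since $U_0=0$, the argument in (8) applies with $U_t$ in place of $u_t$ and $K\eta_t$ in place of $\eta_t$. It gives $u_T\le U_T\le K\delta Se^{KAS}$.

To check (6), fix $t$ and write $g_s=g_{\varepsilon,s}$, $g'_s=g_{0,s}$ and $D=\max_{s\le t}\|g_s-g'_s\|$. Primes refer to the unperturbed run.

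For heavy-ball momentum, $F_t=\sum_{s\le t}\beta^{t-s}g_s$, so $\|F_t-F'_t\|\le D/(1-\beta)$.

For Adam, with all operations taken coordinatewise,

$$
F_t=\frac m{r+\kappa},\qquad m=\sum_{s\le t}a_sg_s,\qquad r=\Big(\sum_{s\le t}b_sg_s^2\Big)^{1/2},
$$

where the bias-corrected weights $(a_s)$ and $(b_s)$ are non-negative and each sum to $1$. Thus $\|m-m'\|\le D$ and $|m'_i|\le G$ for every coordinate $i$.

The reverse triangle inequality in weighted $\ell^2$ gives $|r_i-r'_i|^2\le\sum_sb_s|(g_s-g'_s)_i|^2$. Summing over $i$ yields $\|r-r'\|\le D$. Finally,

$$
F_t-F'_t=\frac{m-m'}{r+\kappa}+\frac{m'(r'-r)}{(r+\kappa)(r'+\kappa)},
$$

which has norm at most $D/\kappa+GD/\kappa^2$. ∎
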